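\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,centernot}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\CI}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\nCI}{\centernot{\CI}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\s}[1]{\mathbf{#1}}
\DeclareMathOperator{\Ant}{Ant}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Ca}{Ca}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Core}{Core}
\DeclareMathOperator{\MB}{MB}
\DeclareMathOperator{\B}{B}
\DeclareMathOperator{\Act}{Act}
\DeclareMathOperator{\Shrink}{Shrink}
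\DeclareMathOperator{\Grow}{Grow}

\title{Strictly Local Causal Structure Learning:\\
Direct Causes Are Tractable and Direct Effects Are Not\\
under Latent Variables and Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local causal discovery aims to find the direct causes and effects of one target
without paying for the complexity of the whole system. Existing guarantees,
however, need small Markov blankets or sparsity away from the target. We
determine what can be learned when only the target is sparse and the remaining
graph, the latent variables and the selection mechanism are arbitrary. We first
show that conditional independence (CI) tests at the target define a local
region that replaces the Markov blanket. This gives an algorithm that returns
every direct cause, and no variable that is not adjacent to the target, with
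$O(n^{\kappa+1}+n^2)$ tests of order at most $\kappa+1$. Here $n$ is the number
of observed variables and $\kappa$ is at most the degree $d$ of the target. The
output is exactly the set of direct causes whenever each other neighbor has a
parent outside the target's neighborhood. For fixed $\kappa\ge2$, the number of
tests is optimal among deterministic algorithms, including its leading
constant. Direct effects behave differently. With selection bias alone, finding
all neighbors takes $n^{d/2+O(1)}$ tests, and this exponent is optimal. With
latent variables, $2^{\Omega(n)}$ tests are needed even to narrow the effects
of a degree-four target to about $n/6$ candidates. Finally, recovering all
identifiable edge marks at the target needs $2^{\Omega(n)}$ tests even when its
Markov blanket has two elements.
\end{abstract}

\section{Introduction}

Many causal questions concern a single variable, such as the regulators of one
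gene or the determinants of one disease. Local causal discovery addresses such
questions without reconstructing the whole causal graph. Its premise is that a
target with few direct relations should be cheap to study, even inside a large
and complicated system.

Early methods \citep{yin2008,wang2014,gao2015} assume that there are no latent
variables and no selection bias. \citet{xie2024} allow latent variables. The
LoCaLS algorithm of \citet{li2026a} allows both: it learns a structure on the
Markov blanket (MB) of the target and then on the blankets of further
variables. The efficiency guarantees of these methods, and of their global
counterparts, rest on one of two conditions.
\begin{itemize}[leftmargin=15pt]
\item \textbf{Small blankets.} Every blanket that is visited can be searched
exhaustively.
\item \textbf{Sparse surroundings.} Degrees or cliques are bounded away from
the target as well.
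\end{itemize}
Neither condition follows from sparsity of the target.

\begin{example}[A sparse target in a dense system]\label{ex:intro}
A gene $T$ has two regulators $P_1,P_2$ and two direct effects $C,E$. The gene
$C$ has further regulators $Y_1,\dots,Y_a$. Each of $D_1,\dots,D_a$ is
regulated by $C$ and all the $Y_i$, and regulates $E$. Although $T$ has four
neighbors, its blanket is the entire system. Moreover, $D_s$ can be separated
from $T$ only by conditioning on $C$ and all the $Y_i$.

Latent variables can make blankets large even when all degrees are small. In
the chain $T\leftrightarrow V_1\leftrightarrow\dots\leftrightarrow V_{n-1}$,
where consecutive variables share a hidden cause, the blanket of $T$ is again
the entire system.
\end{example}

This leaves the premise of local discovery unresolved.
\begin{center}
\begin{minipage}{0.93\linewidth}
$\bigstar$~\emph{Which parts of the causal structure around a target can be
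learned efficiently when nothing is assumed about the rest of the system, and
latent variables and selection bias may be present?}
\end{minipage}
\end{center}
We answer this question for direct causes, direct effects and edge marks
(Table~\ref{tab:summary}). Our contributions are as follows.
\begin{itemize}[leftmargin=15pt]
\item We prove a localization theorem that does not use the blanket
(Theorem~\ref{thm:local}). It yields \textsc{Sieve}, which returns all direct
causes of a bounded-degree target, with no false adjacency, from polynomially
many tests of bounded order (Theorem~\ref{thm:sieve}). The rest of the graph is
unrestricted.
\item We recover the exact neighborhood with a number of tests whose exponent
does not depend on how many parents the target's neighbors have
(Theorem~\ref{thm:adj}). In particular, the classical parents-and-children
problem is polynomial for every target of bounded degree.
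\item We prove lower bounds that match these algorithms
(Theorem~\ref{thm:opt}). We also show that the remaining tasks need
exponentially many tests at constant degree (Theorems~\ref{thm:effects}
and~\ref{thm:marks}). Thus latent confounding creates an exponential gap
between finding causes and finding effects.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case number of CI tests when only a parameter of the target is
fixed. Here $d$ is its degree, $1\le\kappa\le d$ counts its shielded neighbors,
and $h$ is the size of its core (Definition~\ref{def:par}). Selection bias is
allowed in both columns. The first two rows concern deterministic algorithms.}
\label{tab:summary}
\begin{tabular}{llcc}
\toprule
Task & Parameter & No latent variables & Latent variables\\
\midrule
All direct causes, no false neighbor & $\kappa$ & $\Theta(n^{\kappa+1})$ & $\Theta(n^{\kappa+1})$\\
Exact neighborhood & $h$ & $\Theta(n^{h+1})$ & $\Theta(n^{h+1})$\\
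Exact neighborhood & $d$ & $n^{d/2+O(1)}$ & $2^{\Omega(n)}$ at $d=4$\\
All identifiable edge marks & $|\MB(T)|=2$ & $2^{\Omega(n)}$ & $2^{\Omega(n)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Our results bear on local causal structure (LCS) learning, global causal
structure (GCS) learning and MB learning.

\textbf{LCS learning.}
The closest work is \citet{li2026a}. Their Theorem~1 shows that adjacency to a
target can be decided inside its blanket. LoCaLS costs $O(r(n+L(b)))$, where
$r$ blankets of size at most $b$ are visited and $L(b)$ is the cost of a
complete structure learner on $b$ variables. The extension to cyclic models has
a bound of the same form \citep{li2026b}. SNAP \citep{schubert2025} prunes
non-ancestors with low-order tests, which is close in spirit to \textsc{Sieve}.
It excludes latent variables and selection, and its bound has the global
maximum degree in the exponent. Other efficient methods assume knowledge of the
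causal order, for instance that the target has no observed descendants
\citep{maasch2025} or that all background variables are non-descendants
\citep{watson2022}.

\textbf{GCS learning.}
FCI is complete under latent variables and selection
\citep{spirtes1995,zhang2008}. RFCI is faster but may keep false adjacencies
\citep{colombo2012}. FCI$^+$ uses $O(n^{2(\Delta+2)})$ tests when \emph{every}
vertex has degree at most $\Delta$ \citep{claassen2013}. For directed acyclic
graphs (DAGs), \citet{mones2026} use $n^{O(s)}$ tests, where $s$ is the size of
the largest undirected clique anywhere in the essential graph.

We borrow several ideas from this line. A variable that destroys an
independence is a non-ancestor of the variables involved
\citep{spirtes1995,claassen2011}. In DAGs such variables form a set closed
under descendants, which is used to grow ancestral sets
\citep{shiragur2024,mones2026}. Removing a vertex and updating blankets is the
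basis of L-MARVEL \citep{akbari2021}. Lower bounds that hide one independence
in a clique are due to \citet{zhang2024} and \citet{mones2026}, and we use that
device in Theorems~\ref{thm:opt}(a,b) and~\ref{thm:marks}.

\textbf{MB learning.}
The blanket can be found with $n-1$ tests of order $n-2$ \citep{pellet2008}, or
by growing and shrinking a candidate set \citep{margaritis1999}. Extracting the
neighbors by subset search is then exponential in the blanket size. MMPC and
HITON-PC search subsets of a candidate set and remove the remaining false
neighbors by repeating the search at each candidate
\citep{tsamardinos2006,aliferis2010}. Their cost therefore depends on the
neighborhoods of other variables. \textsc{Sieve} adds one deletion rule to the
level-wise search of PC-simple \citep{buhlmann2010}. We prove that this rule
removes every false neighbor before any large conditioning set is reached.

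We know of no earlier method that finds all direct causes without false
adjacencies in polynomially many tests when only the degree of the target is
bounded, even for DAGs.

\section{Preliminaries}

Vertices are written as capital letters, sets in bold and graphs in
calligraphic type. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Causal Models with Latent and Selection Variables}

The data come from a structural causal model whose DAG has observed variables
$\s O$, latent variables $\s L$ and selection variables $\s S$. Put
$n=|\s O|$. We observe $P_{\mathrm{obs}}=P(\s O\mid\s S=\s s)$. Under the
Markov and faithfulness conditions, which we assume, its CI relations are the
$m$-separations of the induced maximal ancestral graph $\M$ on $\s O$
\citep{richardson2002}. We write $X\CI Y\mid\s Z$ for both.

\subsection{Ancestral Graphs}

If $X\to Y$, then $X$ is a \emph{parent} of $Y$ and $Y$ is a \emph{child} of
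$X$. If $X\leftrightarrow Y$, they are \emph{spouses}. A \emph{district} is a
connected component of the bidirected edges. The \emph{neighbors} $\Adj(X)$ are
the vertices joined to $X$ by an edge of any type. A simple graph with edges
$\to$, $\leftrightarrow$ and $-$ is \emph{ancestral} if it has no directed
cycle, no vertex is an ancestor of one of its spouses, and no endpoint of an
undirected edge has an arrowhead pointing at it.

An inner vertex of a path is a \emph{collider} if both of its edges on the path
point at it. A path is \emph{$m$-connecting} given $\s Z$ if its non-colliders
are outside $\s Z$ and each collider is in $\s Z$ or has a descendant there.
Two vertices are \emph{$m$-separated} by $\s Z$ if no such path joins them. An
ancestral graph is \emph{maximal} (a MAG) if every non-adjacent pair is
$m$-separated by some set. MAGs with the same separations are \emph{Markov
equivalent}. They have the same adjacencies and the same colliders on
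unshielded triples, that is, on three-vertex paths with non-adjacent ends. The
\emph{partial ancestral graph} (PAG) shows the edge marks common to an
equivalence class and puts circles elsewhere.

A vertex $X$ is \emph{anterior} to $Y$ if $X=Y$ or some path from $X$ to $Y$
has only undirected edges and edges directed towards $Y$. Let $\Ant(\s X)$ be
the set of vertices anterior to a member of $\s X$, and let $\De(\s X)$ be
$\s X$ together with its descendants. A set $\s A$ is \emph{anterior} if
$\Ant(\s A)=\s A$. A \emph{collider path} is a path, possibly a single edge,
whose inner vertices are all colliders. The \emph{augmented graph} $\M[\s A]^a$
joins two vertices when the induced subgraph $\M[\s A]$ has a collider path
between them. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=32pt]
\item $X\CI Y\mid\s Z$ if and only if $\s Z$ meets every path between $X$ and
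$Y$ in $\M[\Ant(\{X,Y\}\cup\s Z)]^a$ \citep[Theorem~3.18]{richardson2002}.
\item Suppose that some edge has an arrowhead at $V$, and that $V\in\Ant(W)$
with $W\ne V$. Then $W$ is a descendant of $V$ and $W\notin\Ant(V)$. Also, no
child or spouse of a vertex is anterior to it. Both statements follow from the
definition, because an anterior path starting at such a $V$ is directed.
\item Every MAG is induced by a DAG with latent and selection variables, and no
selection is needed if it has no undirected edge
\citep[Section~6]{richardson2002}. That DAG has a faithful linear Gaussian
distribution \citep{spirtes2000}. So every MAG is a valid instance for a lower
bound.
\end{enumerate}

\subsection{Problem Formulation}

Fix a target $T\in\s O$ of degree $d=|\Adj(T)|$. As in \citet{li2026a},
directness refers to the MAG. The \emph{direct causes} $\Ca(T)$ are the
vertices $X$ with $X\to T$ or $X-T$, and $Y$ is a \emph{direct effect} of $T$
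if $T\in\Ca(Y)$. Undirected edges are included because selection can erase the
arrowhead of a causal edge. With this convention, $\Ca(T)$ contains every
observed variable that acts on $T$ in the underlying DAG directly or through
latent mediators only. We consider three tasks.
\begin{enumerate}[label=(\roman*),leftmargin=26pt]
\item \textbf{Causes.} Return a set $\s K$ with
$\Ca(T)\subseteq\s K\subseteq\Adj(T)$.
\item \textbf{Neighborhood.} Return $\Adj(T)$.
\item \textbf{Marks.} Return the edges at $T$ in the PAG, with their marks.
\end{enumerate}
Task (i) allows some slack because $\Ca(T)$ varies within an equivalence class.
Task (iii) is the goal of LoCaLS.

A \emph{test} asks whether $X\CI Y\mid\s Z$ for two vertices $X,Y$. Its
\emph{order} is $|\s Z|$. We call an algorithm \emph{strictly local} if, for
some function $f$, it uses at most $n^{f(d)}$ tests whatever the rest of the
graph is.

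\section{Strictly Local Causal Structure Learning}

The upper bounds come from two questions.
\begin{center}
\begin{minipage}{0.93\linewidth}
$\bigstar$~\emph{\textbf{Q1.} Which region can replace the Markov blanket in
the search for direct causes?}\\[3pt]
$\bigstar$~\emph{\textbf{Q2.} When can all neighbors be found without searching
the subsets of the blanket?}
\end{minipage}
\end{center}
Section~\ref{sec:rel} introduces the common tool. Sections~\ref{sec:found}
and~\ref{sec:sieve} answer Q1, and Section~\ref{sec:adj} answers Q2.

\subsection{Blankets Relative to Anterior Sets}\label{sec:rel}

\begin{definition}[Relative blanket]
For an anterior set $\s A\ni T$, let $\B(\s A)$ be the set of vertices joined
to $T$ by a collider path in $\M[\s A]$. For $Y\ne T$, put
$\s A_Y=\Ant(\{T,Y\})$ and $\s B_Y=\B(\s A_Y)$.
\end{definition}

The set $\B(\s A)$ grows with $\s A$, and $\B(\s O)=\MB(T)$. For a non-neighbor
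$Y$, the set $\s B_Y$ is the ancestral-graph form of the D-SEP set of
\citet{spirtes2000}.

\begin{definition}[Shielded neighbors and core]\label{def:par}
A neighbor $Y$ of $T$ is \emph{shielded} if $\s B_Y\subseteq\Adj(T)$. Let
$\Sh(T)$ be the set of shielded neighbors and $\kappa=\kappa(T)=|\Sh(T)|$. The
\emph{core} $\Core(T)$ is the union of the districts of $T$ and of its
children, with $T$ removed. Put $h=|\Core(T)|$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $\s A\ni T$ be anterior, $W\neq T$ and $\s Z\subseteq\s O\setminus\{T,W\}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $W\in\s A$ and $\B(\s A)\subseteq\s Z\subseteq\s A$, then
$T\CI W\mid\s Z$.
\item If $W\in\B(\s A)\subseteq\Ant(\{T,W\}\cup\s Z)$, then $T\nCI W\mid\s Z$.
\item If $W\notin\Adj(T)$, then $W\notin\s B_W$ and $T\CI W\mid\s B_W$.
\item $\B(\Ant(T))=\Adj(T)\cap\Ant(T)=\Ca(T)$.
\item Each member of $\B(\s A)$ is in $\Ca(T)$, or is in $\Core(T)$, or is a
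parent of a member of $\Core(T)\cap\B(\s A)$.
\end{enumerate}
\end{lemma}

By (d), $\Ca(T)\subseteq\Sh(T)\subseteq\Adj(T)$, so $\kappa\le d$. A child or
spouse $Y$ of $T$ with a parent $W\notin\Adj(T)\cup\{T\}$ is not shielded,
since $W\in\s B_Y$. Thus the additional parents that enlarge the blanket help
to make $\kappa$ small. In Example~\ref{ex:intro}, the gene $T$ has $\kappa=2$.

\subsection{Foundations of Blanket-Free Localization}\label{sec:found}

It is unsafe to discard a variable merely because it has been separated from
$T$, since it may be needed to separate another one. We show that discarding
becomes safe if a second group of variables is discarded with it.

\begin{definition}[Activators]
Suppose that $T\CI W\mid\s Z$. The \emph{activators} of this independence are
\[
\Act(W,\s Z)=\{Y\in\s O\setminus(\s Z\cup\{T,W\}) : T\nCI W\mid\s Z\cup\{Y\}\}.
\]
\end{definition}

\begin{lemma}\label{lem:act}
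The set $\s O\setminus\Act(W,\s Z)$ is anterior and contains $T$.
\end{lemma}

\begin{theorem}[Localization]\label{thm:local}
Let $T\CI W_i\mid\s Z_i$, $i=1,\dots,r$, be any independences that hold in
$\M$, and put
\[
\s K=\s O\setminus\Big(\{T\}\cup\bigcup_{i=1}^r\big(\{W_i\}\cup\Act(W_i,\s Z_i)\big)\Big).
\]
Then $\Ca(T)\subseteq\s K$, and $\s B_Y\subseteq\s K$ for every $Y\in\s K$.
Consequently, $Y\in\s K$ is separated from $T$ by a subset of
$\s O\setminus\{T,Y\}$ if and only if it is separated by a subset of
$\s K\setminus\{Y\}$.
\end{theorem}

The last sentence is the property that \citet{li2026a} establish for
$\MB(T)$. Unlike the blanket, $\s K$ keeps this property as further
independences are found. It can therefore be reduced until it contains only
neighbors.

\subsection{The \textsc{Sieve} Algorithm}\label{sec:sieve}

Algorithm~\ref{alg:sieve} applies Theorem~\ref{thm:local} to independences of
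increasing order. It needs no bound on $d$ or $\kappa$ as input.

\begin{algorithm}[h]
\caption{\textsc{Sieve}}\label{alg:sieve}
\begin{algorithmic}[1]
\REQUIRE Target $T$, CI tests over $\s O$.
\STATE $\s K\gets\s O\setminus\{T\}$.
\FOR{rounds $q=0,1,2,\dots$}
\WHILE{some pair $W\in\s K$, $\s Z\subseteq\s K\setminus\{W\}$ with $|\s Z|=q$ is untested}
\STATE Test whether $T\CI W\mid\s Z$.\label{line:test}
\STATE If so, compute $\s K\cap\Act(W,\s Z)$ and delete this set and $W$ from $\s K$.\label{line:act}
\ENDWHILE
\STATE If $|\s K|\le q+1$, \textbf{return} $\s K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{example}
For the gene network of Example~\ref{ex:intro}, round $0$ finds $T\CI Y_1$.
Each of $C,E,D_1,\dots,D_a$ activates this independence and is deleted. The
other $Y_i$ are also independent of $T$. The algorithm returns $\{P_1,P_2\}$
after round $1$. It never separates any $D_s$ from $T$, and it never conditions
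on more than one variable.
\end{example}

\begin{theorem}[Direct causes are strictly local]\label{thm:sieve}
For every MAG and every target, \textsc{Sieve} stops by round $\kappa$ and
returns a set $\s K$ with
\[
\Ca(T)\subseteq\s K\subseteq\Sh(T)\subseteq\Adj(T).
\]
Every test has $T$ as an endpoint and has order at most $\kappa+1$. The number
of tests is at most
\[
(n-1)\sum_{q=0}^{\kappa}\binom{n-2}{q}+\binom{n-1}{2}.
\]
\end{theorem}

Call a neighbor $X$ a \emph{possible direct cause} if its edge to $T$ in the
global PAG has no arrowhead at $X$.

\begin{corollary}[Agreement with global discovery]\label{cor:exact}
The output contains every possible direct cause. Suppose that each child and
each spouse of $T$ has a parent outside $\Adj(T)\cup\{T\}$. Then the output
equals both $\Ca(T)$ and the set of possible direct causes, and
$\kappa=|\Ca(T)|$, however large $d$ is.
\end{corollary}

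\begin{corollary}[Causal edges]\label{cor:edges}
For fixed $k\ge1$ and any MAG, $O(n^{k+2})$ tests of order at most $k+1$ yield
a set of true adjacencies that includes every edge $X\to Y$ or $X-Y$ with
$\kappa(Y)\le k$.
\end{corollary}

The exponent for finding a causal edge is thus controlled by the effect alone.
In particular, the direct effects of $T$ that themselves have bounded degree
can be found in polynomial time. The bounded order of the tests also gives a
sample bound.

\begin{corollary}[Finite samples]\label{cor:sample}
Let $P_{\mathrm{obs}}$ be a nondegenerate Gaussian that is Markov to $\M$.
Suppose that $|\rho(T,W\mid\s Z)|\ge\lambda$, where $0<\lambda\le1$, whenever
$|\s Z|\le\kappa+1$ and $T,W$ are $m$-connected given $\s Z$. Declare
independence when the sample partial correlation is below $\lambda/2$ in
absolute value. Then $O(\lambda^{-2}((\kappa+1)\log n+\log(1/\delta)))$ samples
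suffice for the conclusions of Theorem~\ref{thm:sieve} to hold with probability
at least $1-\delta$.
\end{corollary}

\begin{remark}
Corollary~\ref{cor:sample} requires no faithfulness for pairs that do not
contain $T$, and it allows the blanket to be much larger than the sample.
Theorem~\ref{thm:sieve} also covers networks with hubs. If the \emph{average}
degree is $\bar d$, then all but a fraction $\varepsilon$ of the targets have
$\kappa\le\bar d/\varepsilon$.
\end{remark}

\subsection{Learning the Whole Neighborhood}\label{sec:adj}

\textsc{Sieve} deletes activators without deciding whether they are adjacent to
$T$. To decide this, we use two operations:
\begin{align*}
\Shrink(\s R)&=\{W\in\s R: T\nCI W\mid\s R\setminus\{W\}\},\\
\Grow(\s G)&=\s G\cup\{W\in\MB(T)\setminus\s G: T\CI W\mid\s G\}.
\end{align*}
They define two search trees.
\begin{itemize}[leftmargin=15pt]
\item The \emph{downward search} has root $\Shrink(\s O\setminus\{T\})=\MB(T)$.
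A node $\s R$ has one successor $\Shrink(\s R\setminus\{V\})$ for each
$V\in\s R$.
\item The \emph{upward search} has root $\Grow(\emptyset)$. A node $\s G$ has
one successor $\Grow(\s G\cup\{V\})$ for each $V\in\MB(T)\setminus\s G$.
\end{itemize}
Roots have depth $0$. A variable is \emph{rejected} when some test finds it
independent of $T$. Neighbors are never rejected.

\begin{lemma}\label{lem:down}
Every $Y\in\MB(T)\setminus\Adj(T)$ is rejected by the downward search within
depth $|\Core(T)\setminus\s A_Y|$.
\end{lemma}

\begin{lemma}\label{lem:up}
If $\Core(T)\subseteq\Adj(T)$, then every $Y\in\MB(T)\setminus\Adj(T)$ is
rejected by the upward search within depth $|\Adj(T)\cap\s A_Y|$.
\end{lemma}

When both lemmas apply, the two depths sum to at most $d$. One of the searches
therefore succeeds within depth $\lfloor d/2\rfloor$, which gives
Algorithm~\ref{alg:two}.

\begin{algorithm}[h]
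\caption{\textsc{TwoSided}}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE Target $T$, CI tests over $\s O$.
\FOR{$j=0,1,2,\dots$}
\STATE Extend both searches to depth $j$.
\STATE Let $\s N$ be the set of members of $\MB(T)$ not yet rejected.
\STATE If $|\s N|\le2j+1$, \textbf{return} $\s N$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact neighborhood]\label{thm:adj}
Let $m=|\MB(T)|$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item In any MAG, given an integer $j\ge h$, the downward search to depth $j$
determines $\Adj(T)$ with at most $n+m^{j+1}$ tests.
\item If $\Core(T)\subseteq\Adj(T)$, then \textsc{TwoSided} returns $\Adj(T)$
with at most $n+2m^{\lfloor d/2\rfloor+1}$ tests. The hypothesis holds when
there are no latent variables, under arbitrary selection.
\end{enumerate}
\end{theorem}

\begin{remark}
Without latent variables, Theorems~\ref{thm:sieve} and~\ref{thm:adj} together
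give the exact neighborhood and certify that every member of
$\Adj(T)\setminus\s K$ is a direct effect.
\end{remark}

\section{Complexity Analysis}

We now give the lower bounds. They apply to adaptive algorithms that may test
any pair of variables at any order. A randomized algorithm must be correct with
probability at least $2/3$ on each instance, and we count its tests in the
worst case.

\subsection{Optimality of the Algorithms}

\begin{theorem}\label{thm:opt}
The following hold already for DAGs, with $0\le k\le n-2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A deterministic algorithm that solves task (i) on all DAGs uses at least
$(n-1)\binom{n-2}{k}$ tests on some DAG with $\kappa=|\Ca(T)|=k$.
\item A deterministic algorithm that finds $\Adj(T)$ on all DAGs with $h=k$
uses at least $(n-2)\binom{n-2}{k}$ tests on one of them.
\item For fixed $d\ge3$, a randomized algorithm that finds $\Adj(T)$ on all
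DAGs in which $T$ has degree $d$ uses $\Omega(n^{\lfloor(d-1)/2\rfloor})$
tests.
\end{enumerate}
\end{theorem}

For fixed $\kappa\ge2$, part (a) and Theorem~\ref{thm:sieve} both give
$(1+o(1))\,n^{\kappa+1}/\kappa!$. Part (c) shows that the coefficient $1/2$ in
Theorem~\ref{thm:adj}(b) is optimal, and it rules out any bound of the form
$f(d)\,n^{O(1)}$.

\subsection{Limits of Locality}

The guarantee for causes has no analogue for effects, even if many false
neighbors are tolerated.

\begin{theorem}[Direct effects are not strictly local]\label{thm:effects}
Allow latent variables, and let $n\ge 8$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a family of MAGs in which $T$ has degree four and two direct
effects, both oriented in the PAG, with the following property. A randomized
algorithm that outputs at most $(n-4)/6$ variables including both effects needs
at least $\frac13\,2^{\lfloor(n-4)/2\rfloor}$ tests.
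\item A randomized algorithm that decides whether two given vertices, each of
degree at most three, are adjacent needs at least $\frac13\,2^{n-4}$ tests.
\end{enumerate}
\end{theorem}

The edge in (b) is bidirected when it is present. Hence
Corollary~\ref{cor:edges} cannot be extended to edges whose cause alone is
sparse, nor to bidirected edges whose ends are both sparse.

\begin{theorem}[Edge marks are not strictly local]\label{thm:marks}
For $n\ge5$, there is a family of DAGs with $\MB(T)=\Adj(T)=\{X,E\}$ in which
the PAG contains either $X\to T\to E$ or only circles on these two edges. A
randomized algorithm that decides which case holds needs at least
$\frac13\,2^{n-5}$ tests.
\end{theorem}

\begin{remark}
The bound for LoCaLS involves the blankets of variables other than the target.
Theorem~\ref{thm:marks} shows that no sound and complete CI-based method can
have a polynomial bound that depends on the target's blanket alone. It also
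justifies the slack in Theorem~\ref{thm:sieve}. In this family $\kappa=2$, yet
deciding whether the shielded neighbor $E$ is a possible direct cause takes
exponentially many tests.
\end{remark}

\section{Conclusion and Future Work}

Sparsity of the target alone suffices to find all of its direct causes without
false adjacencies, under arbitrary latent variables and selection bias. It
suffices for the whole neighborhood when latent variables are absent. It does
not suffice for direct effects under latent confounding, or for complete
orientation in either setting.

These are worst-case results about CI tests, and we have not evaluated the
algorithms empirically. Two questions remain. First, the exponents in
Theorems~\ref{thm:adj}(b) and~\ref{thm:opt}(c) differ by at most two, and the
exact exponent is open. Second, \textsc{Sieve} can delete many variables on the
strength of one independence. A version that tolerates weak dependences at the
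target would be useful in practice.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:act} and Theorem~\ref{thm:local}}

An initial segment of a collider path is a collider path. Hence a collider path
from $T$ in $\M[\s A]$ has all its vertices in $\B(\s A)\cup\{T\}$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The set $\Ant(\{T,W\}\cup\s Z)$ lies in $\s A$. In its augmented graph,
every neighbor of $T$ therefore lies in $\B(\s A)\subseteq\s Z$. Apply (F1).

(b) The collider path from $T$ to $W$ lies in $\Ant(\{T,W\}\cup\s Z)$. So $T$
and $W$ are adjacent in the augmented graph of that set. Apply (F1).

(c) If $W\in\s B_W$, then (b) with $\s A=\s A_W$ shows that no set separates
$W$ from $T$. This contradicts maximality. The independence now follows from
(a).

(d) For $W\in\Ant(T)\setminus\{T\}$ we have $\s A_W=\Ant(T)$, so (c) gives the
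first equality. By (F2), a neighbor is anterior to $T$ exactly when its edge to
$T$ has a tail at that neighbor. This gives the second equality.

(e) Take a collider path from $T$ to $W$ in $\M[\s A]$. If it has an arrowhead
at $W$, then its first edge enters a child or spouse of $T$ and all later edges
are bidirected. Hence $W\in\Core(T)$. If it has a tail at $W$ and is a single
edge, then $W\in\Ca(T)$. Otherwise it ends with $V\leftarrow W$ for a collider
$V$, and $V\in\Core(T)\cap\B(\s A)$ by the first case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:act}]
By definition, $T$ is not an activator. Put $\s A=\Ant(\{T,W\}\cup\s Z)$. By
(F1), $\s Z$ separates $T$ from $W$ in $\M[\s A]^a$. Let $Y$ be an activator.
By (F1) again, there is a path $\pi$ from $T$ to $W$ in
$\M[\s A\cup\Ant(Y)]^a$ that avoids $\s Z$. In particular, $Y\notin\s A$.

We claim that some edge has an arrowhead at $Y$. Suppose not. Following
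anterior paths backwards from $Y$ shows that every $V\in\Ant(Y)$ has no
arrowhead and is connected to $Y$ by undirected edges. Thus $Y\in\Ant(V)$, and
so $V\notin\s A$. An edge between such a $V$ and $\s A$ would have a tail at
$V$, which would put $V$ in $\s A$. So no edge joins $\Ant(Y)$ to $\s A$, and
$\pi$ is a path of $\M[\s A]^a$. This is a contradiction, which proves the
claim.

Now let $Y\in\Ant(Y')$ with $Y'\ne Y$. Then $Y'\notin\s A$ because $\s A$ is
anterior, and $Y'\notin\Ant(Y)$ by (F2). Hence $\pi$ avoids $\s Z\cup\{Y'\}$.
It is also a path of the larger graph $\M[\s A\cup\Ant(Y')]^a$, so $Y'$ is an
activator by (F1). Thus no activator is anterior to a non-activator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
A direct cause is adjacent to $T$, so it is not one of the $W_i$. It is
anterior to $T$, so it is not an activator, by Lemma~\ref{lem:act}. Hence
$\Ca(T)\subseteq\s K$.

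Let $Y\in\s K$. Neither $T$ nor $Y$ is an activator of any of the listed
independences. By Lemma~\ref{lem:act}, the same holds for every member of
$\s A_Y$, and so for every member of $\s B_Y$. Suppose that $W_i\in\s B_Y$.
Then $W_i\ne Y$, and
\[
\s B_Y\subseteq\s A_Y\subseteq\Ant(\{T,W_i,Y\}\cup\s Z_i).
\]
Lemma~\ref{lem:basic}(b) gives $T\nCI W_i\mid\s Z_i\cup\{Y\}$. If
$Y\in\s Z_i$, this contradicts the $i$th independence. Otherwise
$Y\in\Act(W_i,\s Z_i)$, which contradicts $Y\in\s K$. Hence
$\s B_Y\subseteq\s K$. The last assertion follows from
Lemma~\ref{lem:basic}(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sieve} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
At all times $\s K$ has the form in Theorem~\ref{thm:local}, so
$\Ca(T)\subseteq\s K$. Since $\s K$ only shrinks, the following holds after
round $q$:
\begin{equation}\label{eq:inv}
\text{no $W\in\s K$ is separated from $T$ by a subset of $\s K\setminus\{W\}$ of size at most $q$.}
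\end{equation}

\emph{Correctness.} Suppose that the algorithm stops after round $q$, so
$|\s K|\le q+1$. If $Y\in\s K$ were not a neighbor, then
$\s B_Y\subseteq\s K\setminus\{Y\}$ would separate it from $T$, by
Theorem~\ref{thm:local} and Lemma~\ref{lem:basic}(c). This contradicts
\eqref{eq:inv}. Hence $\s K\subseteq\Adj(T)$. For each $Y\in\s K$ we then have
$\s B_Y\subseteq\s K\subseteq\Adj(T)$, so $\s K\subseteq\Sh(T)$.

\emph{Termination.} Suppose that round $\kappa$ is reached. We show that
$\s K\subseteq\Sh(T)$ at its end, so that the algorithm stops. If not, choose
$Y\in\s K\setminus\Sh(T)$ with $|\s A_Y|$ minimal.

We claim that $\s B_Y\setminus\{Y\}\subseteq\Sh(T)$. Let
$W\in\s B_Y\setminus\{Y\}$ and suppose that $W\notin\Sh(T)$. We have
$W\in\s K$ and $\s A_W\subseteq\s A_Y$, so minimality gives $\s A_W=\s A_Y$.
Thus $W\in\s B_W$, and $W$ is a neighbor by Lemma~\ref{lem:basic}(c). Since
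$W\notin\Ca(T)$, it is a child or spouse of $T$, and $W\notin\Ant(T)$. The
equality $\s A_W=\s A_Y$ now gives $W\in\Ant(Y)$. This forces
$Y\notin\Ant(T)$, and hence $Y\in\Ant(W)$. That contradicts (F2) and proves the
claim.

If $Y$ is a neighbor, the claim shows that it is shielded, contrary to its
choice. If $Y$ is not a neighbor, then $\s B_Y\subseteq\s K\cap\Sh(T)$ has at
most $\kappa$ elements and separates $Y$ from $T$, contrary to \eqref{eq:inv}.

\emph{Cost.} In round $q$, line~\ref{line:test} makes at most
$(n-1)\binom{n-2}{q}$ tests. Each deletion in line~\ref{line:act} takes at most
$|\s K|-1$ tests of order $q+1$ and reduces $|\s K|$. These tests total at most
$\binom{n-1}{2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The run is the same for all MAGs equivalent to $\M$. So $\s K$ contains the
direct causes in each of them, and their union is the set of possible direct
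causes. Under the stated hypothesis no child or spouse is shielded, so
$\Sh(T)=\Ca(T)$. The set of possible direct causes lies between $\Ca(T)$ and
$\s K\subseteq\Sh(T)$, so all these sets coincide.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edges}]
Run \textsc{Sieve} at each vertex $Y$, and abandon the run if it has not
returned after round $k$. For each run that returns $\s K$, report the pairs
$\{X,Y\}$ with $X\in\s K$. Apply Theorem~\ref{thm:sieve}. The count in its
proof, with $k$ in place of $\kappa$, bounds the cost of each run.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
With $N$ samples, a sample partial correlation $\hat\rho$ of order $q$ is
distributed as the uncentered sample correlation of $N-q-1$ independent
standard Gaussian pairs with correlation $\rho$
\citep[Section~4.3]{anderson2003}. By Bernstein's inequality, their three
empirical second moments are within $\lambda/8$ of their means, except with
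probability $6e^{-c(N-q-1)\lambda^2}$ for an absolute constant $c>0$. On this
event, $|\hat\rho-\rho|\le(\lambda/4)/(1-\lambda/8)<\lambda/2$. There are at
most $n^{\kappa+2}$ tests at $T$ of order at most $\kappa+1$. By a union bound,
all are answered correctly with probability at least $1-\delta$ at the stated
sample size. The run then coincides with the run on exact $m$-separations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adj}}

For an anterior set $\s A\ni T$, Lemma~\ref{lem:basic}(a,b) gives
\begin{equation}\label{eq:shrink}
\B(\s A)\subseteq\s R\subseteq\s A\setminus\{T\}
\quad\Longrightarrow\quad \Shrink(\s R)=\B(\s A).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:down}]
Consider a node $\s R$ that contains $Y$ and equals $\B(\s A)$ for some
anterior $\s A\ni T$. The root is such a node. We have
$\s R\not\subseteq\s A_Y$. Otherwise the collider path from $T$ to $Y$ would
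lie in $\s A_Y$, contrary to Lemma~\ref{lem:basic}(c).

Put $\s H=(\Core(T)\cap\s R)\setminus\s A_Y$. The set $\s A_Y$ is anterior and
contains $\Ca(T)$. By Lemma~\ref{lem:basic}(e), every member of
$\s R\setminus\s A_Y$ therefore lies in $\s H$ or has a child in $\s H$. In
particular $\s H\ne\emptyset$. Choose $V\in\s H$ with no proper descendant in
$\s H$.

Suppose that $V\in\Ant(W)$ for some $W\in(\s R\setminus\{V\})\cup\{T\}$. Then
$W\notin\s A_Y$, so $W\in\s R\setminus\s A_Y$. Every core vertex has an
arrowhead, so $W$ is a proper descendant of $V$ by (F2). Then $W$ or a child of
$W$ is a proper descendant of $V$ in $\s H$, a contradiction. Hence
\[
\s A'=\Ant\big((\s R\setminus\{V\})\cup\{T\}\big)\subseteq\s A\setminus\{V\}.
\]
It follows that
$\B(\s A')\subseteq\s R\setminus\{V\}\subseteq\s A'\setminus\{T\}$. By
\eqref{eq:shrink}, the successor $\Shrink(\s R\setminus\{V\})$ equals
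$\B(\s A')$.

Since $V\ne Y$, either this step rejects $Y$ or the argument applies again to
the successor. Each step removes a new member of $\Core(T)\setminus\s A_Y$,
which bounds the number of steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
Let $\s E=\Adj(T)\setminus\Ca(T)$ be the set of children and spouses of $T$.
List $\s E\cap\s A_Y$ as $C_1,\dots,C_r$, with ancestors before descendants.
For $0\le i\le r$, put
\[
\s A_i=\s O\setminus\De(\s E\setminus\{C_1,\dots,C_i\}).
\]
By (F2), $\s A_i$ is anterior and contains $T$. All ancestors of $Y$ or of a
$C_j$ lie in $\s A_Y$. Hence $Y\in\s A_r$ and
$\s A_i\cap\s E=\{C_1,\dots,C_i\}$.

Any $W\notin\s A_i$ is reached from $T$ by an edge into
$\s E\setminus\s A_i$ followed by a directed path, possibly of length zero.
This path has no collider, and it meets $\s A_i$ only in $T$. So it is
$m$-connecting given any subset of $\s A_i\setminus\{T\}$. Therefore $\Grow$
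maps subsets of $\s A_i\cap\MB(T)$ to subsets of $\s A_i\cap\MB(T)$. With
Lemma~\ref{lem:basic}(a), this gives
\begin{equation}\label{eq:grow}
\B(\s A_i)\subseteq\s G\subseteq\s A_i\cap\MB(T)
\quad\Longrightarrow\quad\Grow(\s G)=\s A_i\cap\MB(T).
\end{equation}

A collider path from $T$ with at least two edges starts by entering $\s E$, so
$\B(\s A_0)=\Ca(T)$. For $i\ge1$ we claim that
\begin{equation}\label{eq:step}
\B(\s A_i)\subseteq(\s A_{i-1}\cap\MB(T))\cup\{C_i\}.
\end{equation}
Monotonicity gives $\B(\s A_i)\subseteq\MB(T)$. By Lemma~\ref{lem:basic}(e) and
the hypothesis on the core, each member of $\B(\s A_i)$ is a neighbor of $T$ in
$\s A_i$ or a parent of one. The neighbors other than $C_i$ lie in
$\s A_{i-1}$, and so do their parents. A parent of $C_i$ lies in
$\s A_i\setminus\De(C_i)=\s A_{i-1}$. This proves \eqref{eq:step}.

Follow the branch that chooses the members of $\Ca(T)$ first and then
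$C_1,\dots,C_r$. These choices are available because $\Grow$ never adds a
neighbor. While the causes are being chosen, the nodes stay inside $\s A_0$. By
\eqref{eq:grow}, the node at depth $|\Ca(T)|$ is $\s A_0\cap\MB(T)$. By
\eqref{eq:grow} and \eqref{eq:step}, choosing $C_i$ then leads to
$\s A_i\cap\MB(T)$. The last node contains $Y$, which was never chosen and so
was rejected. Its depth is $|\Ca(T)|+r=|\Adj(T)\cap\s A_Y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adj}]
The downward root costs $n-1$ tests and the upward root costs $m$. In either
tree, depth $i\ge1$ has at most $m^i$ nodes, and each costs at most $m-1$
tests. So depths $1,\dots,j$ of one tree cost at most $m^{j+1}-m$ tests.
Part (a) now follows from Lemma~\ref{lem:down}.

For (b), every $Y\in\MB(T)\setminus\Adj(T)$ satisfies
$|\Core(T)\setminus\s A_Y|+|\Adj(T)\cap\s A_Y|\le d$. By
Lemmas~\ref{lem:down} and~\ref{lem:up}, we have $\s N=\Adj(T)$ at
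$j=\lfloor d/2\rfloor$, and the stopping condition holds. For smaller $j$ we
have $|\s N|\ge d>2j+1$. Hence the algorithm stops exactly at
$j=\lfloor d/2\rfloor$, with the right output and the stated cost.

Finally, let $\s L=\emptyset$. In the induced MAG, two vertices are then
adjacent exactly when the DAG has a collider path between them whose colliders
are in $\s S$ or are ancestors of an endpoint or of $\s S$. An edge has a tail
at an endpoint that is an ancestor of the other endpoint or of $\s S$
\citep{richardson2002}. A collider path in a DAG is a single edge or has the
form $X\to V\leftarrow Y$. In the second case, acyclicity forces $X$ and $Y$ to
be ancestors of $\s S$. So $\M$ has no bidirected edge, and $\Core(T)$ is the
set of children of $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

The randomized bounds use a standard observation.

\begin{lemma}\label{lem:ref}
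Fix a reference answer for every test. Draw a random MAG such that, for each
test, the true answer differs from the reference answer with probability at
most $\varepsilon$. Then, with probability at least $1-Q\varepsilon$, an
algorithm limited to $Q$ tests runs exactly as it would on the reference
answers with the same coins.
\end{lemma}
\begin{proof}
Fix the coins and take a union bound over the tests of the reference run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For $W\ne T$ and $\s Z\subseteq\s O\setminus\{T,W\}$, take a complete DAG in
the order $\s Z,W,T$, followed by the remaining vertices. Delete the edge
$W\to T$ and call the result $\D_{W,\s Z}$. A set separating $T$ from $W$ must
contain their common parents and omit their common children. So the only test
answered ``independent'' is $T\CI W\mid\s Z$. Every child of $T$ has the parent
$W$, so $\Sh(T)=\Ca(T)=\s Z$. Also $h=n-2-|\s Z|$.

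(a) Answer ``dependent'' to every test. These answers are correct for a
complete DAG with $T$ last, so the algorithm returns $\s O\setminus\{T\}$. This
output is wrong for every $\D_{W,\s Z}$. Hence the run includes every test
$T\CI W\mid\s Z$. Take the last of the $(n-1)\binom{n-2}{k}$ such tests with
$|\s Z|=k$ to be asked. On the corresponding DAG the run is the same up to that
test.

(b) There are $\binom{n-2}{k}$ sets $\s Z$ with $h=k$ for each of the $n-1$
vertices $W$. After fewer than $(n-2)\binom{n-2}{k}$ answers ``dependent'',
more than $\binom{n-2}{k}$ of these DAGs remain consistent. Two of them have
different $W$, and hence different neighborhoods, so the algorithm cannot stop.

(c) Put $j=\lfloor(d-1)/2\rfloor$ and $\ell=\lfloor(n-1-d)/2\rfloor$. Take the
complete DAG on $\s O\setminus\{T\}$ in a uniformly random order. Cut the order
into consecutive blocks $\s F_1,\s Y_1,\s F_2,\s Y_2,\s F_3$ of fixed sizes
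\[
|\s F_1|=|\s F_3|=j,\qquad|\s F_2|=d-2j\ge1,\qquad|\s Y_1|,|\s Y_2|\ge\ell.
\]
Add an edge from $T$ to each member of $\s F_1\cup\s F_2\cup\s F_3$, and pick
$C\in\s F_2$. Every independence has the form $T\CI W\mid\s Z$ with
$W\in\s Y_1\cup\s Y_2$.
\begin{itemize}[leftmargin=15pt]
\item Let $W\in\s Y_1$. The paths $T\to F\to W$ force $\s F_1\subseteq\s Z$.
The path $T\to C\leftarrow W$ forces $\s Z$ to omit $\s Y_2$, whose members are
descendants of $C$. So $\s Z\cap(\s F_1\cup\s Y_2)=\s F_1$.
\item Let $W\in\s Y_2$. The path $T\to C\to W$ forces $C\in\s Z$. The paths
$T\to C\leftarrow V\to W$ then force $\s Y_1\subseteq\s Z$. The common children
$\s F_3$ must be omitted. So $\s Z\cap(\s Y_1\cup\s F_3)=\s Y_1$.
\end{itemize}
Given the union of two blocks, its division into those blocks is uniform. For a
fixed $\s Z$, each of the two equalities therefore has probability at most
$1/\binom{\ell+j}{j}$. Apply Lemma~\ref{lem:ref} with all reference answers
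``dependent''. The reference output is independent of the DAG, and $\Adj(T)$ is
a uniform $d$-set. So the success probability is at most
$2Q/\binom{\ell+j}{j}+1/\binom{n-1}{d}$, which forces $Q=\Omega(n^j)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:effects} and~\ref{thm:marks}}

Each construction has vertices $\s Y=\{Y_1,\dots,Y_a\}$ and a hidden subset
$\s I\subseteq\s Y$. We show that a test can differ from a fixed reference
answer only if its conditioning set satisfies $\s Z\cap\s Y=\s I$. For uniform
$\s I$, Lemma~\ref{lem:ref} then applies with $\varepsilon=2^{-a}$. In
particular, if the reference answers come from a MAG, distinguishing that MAG
from the family with success probability $2/3$ requires $Q2^{-a}\ge1/3$.

\begin{proof}[Proof of Theorem~\ref{thm:effects}(a)]
Put $a=\lfloor(n-4)/2\rfloor$ and $b=n-4-a$. The vertices are $P_1,P_2,T$, the
set $\s Y$, and $\s X=\{C,D_1,\dots,D_b\}$. For $\s I\subseteq\s Y$ and
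$1\le t\le b$, the graph $\M_{\s I,t}$ has the edges
\begin{gather*}
P_1\to T\leftarrow P_2,\qquad T\to C,\qquad T\to D_t,\qquad
C\to D_s,\qquad D_s\leftrightarrow D_{s'}\ \ (s\ne s'),\\
Y\to X\ \ (Y\in\s I,\ X\in\s X),\qquad
Y\leftrightarrow X\ \ (Y\in\s Y\setminus\s I,\ X\in\s X).
\end{gather*}
It is ancestral, since the $D_s$ have no children and the members of
$\s Y\setminus\s I$ have neither parents nor children. Its non-adjacent pairs
are the following.
\begin{enumerate}[leftmargin=18pt]
\item Two members of $\s Y\cup\{T\}$ are separated exactly when
$\s Z\cap\s X=\emptyset$. If $\s Z$ meets $\s X$, the collider $C$ connects
them. If not, the anterior set in (F1) omits $\s X$, and every member of $\s Y$
in it is isolated.
\item $P_1$ and $P_2$ are separated exactly when $\s Z$ omits $T$ and its
descendants $\s X$.
\item Let $s\ne t$. If $\s Z$ separates $T$ and $D_s$, then $T\to C\to D_s$
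forces $C\in\s Z$. The paths $T\to C\leftarrow Y\to D_s$ and
$T\to C\leftrightarrow Y\leftrightarrow D_s$ then force $\s Z\cap\s Y=\s I$.
The set $\s I\cup\{C\}$ does separate them. Indeed, the anterior set in (F1)
induces a DAG in which $D_s$ is childless and has exactly these parents.
\item Every path from $P_i$ to $V\in\s X\cup\s Y$ begins with $P_i\to T\to$.
So this pair is separated exactly when $T\in\s Z$ or $\s Z$ separates $T$ from
$V$.
\end{enumerate}
Every such pair is separable, so the graph is a MAG. Define reference answers
by rules 1, 2 and 4, answering ``dependent'' for all other pairs, including
every pair $(T,D_s)$. These answers do not depend on $(\s I,t)$, and they are
correct unless $\s Z\cap\s Y=\s I$.

The triple $\langle P_1,T,P_2\rangle$ is an unshielded collider. The triples
$\langle P_1,T,C\rangle$ and $\langle P_1,T,D_t\rangle$ are unshielded
non-colliders. Hence $T\to C$ and $T\to D_t$ hold in every equivalent MAG.

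Choose $(\s I,t)$ uniformly. A reference output of size at most
$(n-4)/6\le b/3$ contains $D_t$ with probability at most $1/3$. By
Lemma~\ref{lem:ref}, the success probability is at most $1/3+Q2^{-a}$. Hence
$Q\ge2^a/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:effects}(b)]
Put $a=n-4$, with further vertices $T,T',C,C'$. The graph $\M_{\s I}$ has the
edges
\begin{gather*}
T\leftrightarrow C\to T',\qquad T'\leftrightarrow C'\to T,\qquad
Y\leftrightarrow C\ \ (Y\in\s Y),\\
Y\to C'\ \ (Y\in\s I),\qquad Y\leftrightarrow C'\ \ (Y\in\s Y\setminus\s I).
\end{gather*}
The reference graph $\M_*$ is $\M_\emptyset$ with the additional edges
$C\leftrightarrow C'$ and $T\leftrightarrow T'$. All these graphs are
ancestral, and $T$ and $T'$ have degree at most three. The following statements
hold in all of them.
\begin{enumerate}[leftmargin=18pt]
\item Two members of $\s Y$ are separated exactly when $\s Z\subseteq\s Y$. In
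that case they are isolated in the anterior set. Otherwise one of the colliders
$C,C'$ connects them.
\item $T$ and $Y\in\s Y$ are separated exactly when $C'\in\s Z$ and
$C,T'\notin\s Z$. The two-edge paths through $C'$ and $C$ show that these
conditions are necessary. If they hold, the only edge at $T$ within the
anterior set is $C'\to T$, and $C'$ blocks every path.
\item In the same way, $T'$ and $Y\in\s Y$ are separated exactly when
$C\in\s Z$ and $C',T\notin\s Z$.
\end{enumerate}
These are all the non-adjacent pairs of $\M_*$. The graph $\M_{\s I}$ has two
more. For $(C,C')$, the two-edge paths through $\s Y$ force
$\s Z\cap\s Y=\s I$. The set $\s I$ separates this pair, because the only edges
at $C'$ within the anterior set come from its parents $\s I$. For $(T,T')$, the
two-edge paths force $C,C'\in\s Z$. The paths $\langle T,C,Y,C',T'\rangle$ then
force $\s Z\cap\s Y=\s I$. The set $\s I\cup\{C,C'\}$ separates this pair by
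(F1), because it is the set of neighbors of $T$ in the augmented graph.

So all the graphs are MAGs, and $\M_{\s I}$ agrees with $\M_*$ unless
$\s Z\cap\s Y=\s I$. The vertices $T,T'$ are adjacent only in $\M_*$. Hence
$Q\ge2^a/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marks}]
Put $a=n-5$ and $\s V=\s Y\cup\{U_1,U_2\}$. The reference DAG $\D_*$ is
complete on $\s V\cup\{X\}$, with $X$ last, and has the further edges
$X\to T\to E$. The DAG $\D_{\s I}$ is built in the same way from the order
$\s I,U_1,U_2,\s Y\setminus\s I,X$, with the edge $U_1\to U_2$ deleted. In all
of them $\MB(T)=\Adj(T)=\{X,E\}$.

In each of these DAGs, $T$ is separated from a member of $\s V$ exactly when
$X\in\s Z$. Likewise, $E$ is separated from a member of $\s V\cup\{X\}$ exactly
when $\s Z$ meets $\{X,T\}$. The only other independence is
$U_1\CI U_2\mid\s I$ in $\D_{\s I}$. So distinguishing $\D_*$ from the
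$\D_{\s I}$ requires $2^a/3$ tests.

In $\D_{\s I}$, the triple $\langle U_1,X,U_2\rangle$ is an unshielded
collider, while $\langle U_1,X,T\rangle$ and $\langle X,T,E\rangle$ are
unshielded non-colliders. Hence every equivalent MAG contains $X\to T\to E$.
The DAG $\D_*$ has no unshielded collider. It is therefore equivalent to a DAG
with $E\to T\to X$ and with $X$ first in the clique. All four marks on the
edges at $T$ differ between these two DAGs, so they are circles in the PAG.
\end{proof}

\end{document}
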